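# Gluing Fibers in OOD Detection: Baire Category Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of out-of-distribution (OOD) problems splits into fibers, one for each in-distribution (ID) law. Solutions on the fibers always glue over countably many ID laws. Over uncountably many, a Baire category argument can prevent gluing, and no general criterion was known. We prove that for detector classes of finite VC dimension $d$ this argument, iterated finitely often, is the only obstruction to learning at any prescribed accuracy. In each of $k$ rounds, nature names a closed set of problems and a statistician keeps a nonempty relatively open part of it. The payoff is the asymptotic minimax excess on the union of the parts kept. The value of this game is within $O(\sqrt{d/k})$ of the least asymptotic excess that one learner can guarantee on every problem. We assume only continuity conditions, which every dominated Borel family meets when the class is countable. Pointwise learning therefore has a minimax theorem, with Baire category in place of a least favourable prior. For detectors that threshold one of $p$ scores, $2p$ rounds decide exact consistency, the existence of a universal rate, and its optimal exponent. No fixed number of rounds suffices even at VC dimension one, and the formula can fail at infinite VC dimension.

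> *"... to divide each of the difficulties under examination into as many parts as possible, and as might be necessary for its adequate solution."*
> — Descartes, *Discourse on Method*, Part II

## 1 Introduction

An OOD learner has two tasks. It must find out from the sample which ID law it faces, and it must serve every hidden law that may accompany that ID law. Anonymous (2026), cited below as [MBS], separated these tasks by grouping the problems with a common ID law into an *observation fiber*. On a countable fiber, the best asymptotic error is the supremum of the minimax values of finite subfamilies, called *windows*. Over countably many ID laws, consistent fibers combine into a consistent family.

Most statistical models have a continuum of ID laws, and there the two tasks interact. Let the ID law be Bernoulli$(t)$, and let one detector be right for rational $t$ and another for irrational $t$. Every fiber is trivial, and so is every finite subfamily. Under every prior the Bayes risk tends to zero, by martingale convergence. Yet no learner is consistent [MBS, Proposition 4.3]. The first open problem of [MBS], expanded in its Open problem I.6, asks when gluing is possible.

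The Bernoulli obstruction can be told in two moves. Nature first points to the irrationals. By Baire's theorem, a learner that eventually serves each of them serves those in some interval uniformly. Nature then points to a rational in that interval. This is a window of size two whose first member is a generic point of a set, and whose second member depends on the reply to the first. We call such an object a *Baire window*.

**Main result.** Let $W$ be the least asymptotic excess that one learner guarantees on every problem of the family. Let $B_k$ be the value of Baire windows of size $k$. For a class of VC dimension at most $d$ and a loss bounded by $M$,
$$B_k\le W\le B_k+CM\sqrt{d/k},$$
with $C$ an absolute constant (Theorem 3.4). Neither the ID laws nor the fibers need be countable or compact. Consequently, every valid lower bound on $W$ has a proof by category: there are countably many closed subfamilies on whose generic members no learner beats $W$ (Corollary 3.5). For parametric ID models the formula does not mention samples at all (Proposition 3.6).

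The content is the upper bound. A strategy in the game handles only $k$ subfamilies, presented one after another. A learner must handle all problems at once and is never told which one it faces.

**Exact consistency and rates.** The equality $W=0$ says that each accuracy is achieved by some learner. Consistency asks that one learner achieve them all. When detectors threshold one of finitely many scores, a game of fixed length decides this too, and also determines the rates (Section 4). Table 1 lists the results.

Table 1: What Baire windows decide on a regular family.

| Detector class | Question | Rounds | Where |
|---|---|---|---|
| VC dimension $d$ | $W$, to within $\varepsilon$ | $O(M^2d/\varepsilon^2)$ | Theorem 3.4 |
| $p$ chains | consistency | $2p$ | Theorem 4.2 |
| $p$ chains | existence of a rate; optimal exponent | $2p$ | Theorem 4.3 |
| VC dimension one | whether $W=0$ | no fixed number suffices | Proposition 5.1 |
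| infinite VC dimension | $W$ | the formula can fail | Proposition 5.2 |

**Relation to prior work.** The model is due to Fang et al. (2022; 2024), and we use it in the form given in [MBS]. Garov & Chaudhuri (2025) study learners that choose when to stop, and Ben-David et al. (2026) study uniform proper learning from positive examples. Our rates follow Bousquet et al. (2021).

The closest earlier criteria concern estimation and testing. Le Cam & Schwartz (1960) characterize consistently estimable functionals. Dembo & Peres (1994) characterize discernible pairs of hypotheses by $F_\sigma$ separation when the densities satisfy an integrability condition, and Boeken et al. (2026) remove that condition for tests of finite precision. Ermakov (2017) relates consistent tests to increasing unions of uniformly testable sets, and our proof ends by constructing such a union. In these problems each parameter has one correct answer, so conflicts occur in pairs. An OOD problem may be served by many detectors or only by a sequence of them, and its conflicts can have any order (Proposition 5.1). The duality theorems of Hanneke et al. (2021), Holzman (2023), and Larsson et al. (2026) concern uniform guarantees.

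Two ingredients are borrowed. The combinatorial step in Lemma 3.1 is Dow's endowment argument for Cohen forcing (see Dow et al., 1990), a relative of the moving knife of Dubins & Spanier (1961). Lemma 3.2 is a sparse minimax argument in the manner of Lipton & Young (1994) and Moran & Yehudayoff (2016). We contribute the game, the merging of rules in Lemma 3.3, and the resulting characterizations.

## 2 Baire windows

**Domains and detectors.** Let $\mathcal X$ be Polish. The ID labels are $1,\dots,K$, and $K+1$ means rejection. The class $\mathcal H$ of detectors is indexed by a nonempty standard Borel space, and $(h,x)\mapsto h(x)$ is Borel. The loss $\ell$ takes values in $[0,M]$, where $M>0$.

A family of domains is written $\{(P_\theta,Q_\theta):\theta\in\Theta\}$, where $P_\theta$ is a labelled ID law and $Q_\theta$ is a hidden law on $\mathcal X$. Put $R^{\rm in}_\theta(h)=\mathbb E_{P_\theta}\ell(h(X),Y)$ and $R^{\rm out}_\theta(h)=\mathbb E_{Q_\theta}\ell(h(X),K+1)$. The *strong excess* is
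$$\mathcal E_\theta(h)=\max\Big\{R^{\rm in}_\theta(h)-\inf_{\mathcal H}R^{\rm in}_\theta,\ \ R^{\rm out}_\theta(h)-\inf_{\mathcal H}R^{\rm out}_\theta\Big\}.$$
For a law $\mu$ on $\mathcal H$, we write $\mathcal E_\theta(\mu)$ for its mean.

The *VC dimension* of $\mathcal H$ means that of the sets $\{(x,y):\ell(h(x),y)>u\}$, where $h\in\mathcal H$, $0\le u<M$, and $y$ ranges over all $K+1$ labels. For $K=1$ and zero–one loss this is the usual VC dimension.

**Rules and values.** A *rule* of size $n$ is a Borel Markov kernel $\kappa$ from ID samples of size $n$ to $\mathcal H$. Its *risk* $\rho_\theta(\kappa)$ is the expected strong excess of its output under $P_\theta^n$. A *learner* is a sequence $A=(A_n)$ of rules, one of each size. The *uniform value* of $U\subset\Theta$ and the *universal value* of the family are
$$V(U)=\inf_\kappa\sup_{\theta\in U}\rho_\theta(\kappa),\qquad W=\inf_A\sup_{\theta\in\Theta}\limsup_n\rho_\theta(A_n),$$
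where $\kappa$ ranges over rules of all sizes. On a single fiber, $V$ is the value defined in [MBS]. On a countable fiber, $W$ is the quantity computed by its Theorem 2.3.

Given rules $\kappa^1,\kappa^2,\dots$, we *run them on a slow clock* by using at time $n$ the rule $\kappa^N$ with the largest $N\le n$ whose size is at most $n$. If there is none, we output a fixed detector. The index $N$ tends to infinity with $n$.

**Regular families.** From now on the family is *regular*: $\Theta$ is a nonempty Polish space, and

- (R1) $\theta\mapsto P_\theta$ is continuous in total variation;
- (R2) $\mathcal E_\theta(h)$ is jointly Borel, and lower semicontinuous in $\theta$ for each $h$.

The value $W$ does not depend on the topology of $\Theta$, so we may choose the topology to make these conditions hold.

**Proposition 2.1 (Regular parametrizations).** *Let $\Theta$ be standard Borel, let $\theta\mapsto(P_\theta,Q_\theta)$ be Borel, and let one $\sigma$-finite measure dominate all $P_\theta$. Some Polish topology on $\Theta$ makes the family regular in each of these cases:*

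1. *$\mathcal H$ is countable.*
2. *One $\sigma$-finite measure dominates all $Q_\theta$.*
3. *The loss is zero–one, acceptance regions are open, and $\inf_{\mathcal H}R^{\rm out}_\theta$ is Borel in $\theta$, for instance zero.*

The proof is in Appendix B. The third case covers detectors that accept when a continuous score exceeds a threshold.

**The game.** A *portion* of a set $G\subset\Theta$ is a nonempty relatively open subset of $G$. In round $i$, nature plays a nonempty closed set $G_i\subset\Theta$, and the statistician replies with a portion $U_i$ of $G_i$. No relation between the different $G_i$ is required. The value of $k$ rounds is
$$B_k=\sup_{G_1}\ \inf_{U_1}\ \cdots\ \sup_{G_k}\ \inf_{U_k}\ V(U_1\cup\dots\cup U_k).\tag{1}$$
If $\Theta$ is countable and discrete, the statistician can reply with single points. Then $B_k$ is the supremum of $V$ over subfamilies with at most $k$ members, and we recover ordinary windows.

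**Proposition 2.2 (Baire windows are obstructions).** *For every class and every rule $\kappa$, the risk $\rho_\theta(\kappa)$ is lower semicontinuous in $\theta$. Moreover, $B_k\le W$ for every $k$.*

*Proof.* Let $\kappa$ have size $n$, and let $\mu_\theta$ be its output law. Then
$$\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le n\,\mathrm{TV}(P_\theta,P_{\theta'}).\tag{2}$$
If $\theta_i\to\theta$, then (R1), (R2), and Fatou's lemma give
$$\liminf_i\rho_{\theta_i}(\kappa)=\liminf_i\mathcal E_{\theta_i}(\mu_\theta)\ge\rho_\theta(\kappa).$$

Let $w>W$, and choose $A$ with $\limsup_n\rho_\theta(A_n)<w$ for all $\theta$. The sets
$$F_N=\{\theta:\rho_\theta(A_n)\le w\text{ for all }n\ge N\}\tag{3}$$
are closed and increasing, and they cover $\Theta$. By Baire's theorem, every nonempty closed set has a portion inside some $F_N$. Let the statistician always reply with such a portion. The union of the $k$ replies lies in one $F_N$, where $A_N$ has risk at most $w$. Hence $B_k\le w$. □

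## 3 Baire windows decide the value

We now turn a strategy of the statistician into a learner. The first step removes the order of play. For use in Section 4, we allow nature to attach a *label* $j\in\mathbb N=\{1,2,\dots\}$ to each move. An *outcome* is the resulting sequence $((U_1,j_1),\dots,(U_k,j_k))$. Write $[N]=\{1,\dots,N\}$. Whenever we take $k$ points of a set, repetitions are allowed.

**Lemma 3.1 (A strategy yields an increasing cover).** *Fix a strategy of the statistician for $k$ rounds. There are Borel sets $\Theta_{N,j}$ and finite sets $\Omega_N$ of outcomes of this strategy with the following properties.*

1. *For each $j$, the sets $\Theta_{N,j}$ increase to $\Theta$ as $N\to\infty$.*
2. *If $\theta_a\in\Theta_{N,j_a}$ for $a=1,\dots,k$, then a single outcome in $\Omega_N$ has, for every $a$, a round with label $j_a$ whose portion contains $\theta_a$.*

*Proof. A tree of replies.* Fix a partial play of fewer than $k$ rounds and a label $j$. Put $G^0=\Theta$. While $G^\alpha$ is nonempty, let $U^\alpha$ be the strategy's reply when $(G^\alpha,j)$ is the next move after this fixed partial play, and put $G^{\alpha+1}=G^\alpha\setminus U^\alpha$. Take intersections at limit ordinals. These closed sets decrease strictly. Since $\Theta$ has a countable base, they become empty at a countable ordinal. Thus countably many possible replies with label $j$ cover $\Theta$.

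Do this for every label, enumerate the resulting continuations by $\mathbb N$, and repeat from each continuation. We obtain a pair $(U_s,j_s)$ for every sequence $s$ of positive integers of length between $1$ and $k$. The initial segments of each $s\in\mathbb N^k$ form an outcome of the strategy. Writing $si$ for $s$ followed by $i$, we have, for every $s$ of length less than $k$ and every $j$,
$$\bigcup\{U_{si}:i\in\mathbb N,\ j_{si}=j\}=\Theta.\tag{4}$$
Let $\Omega_N$ consist of the outcomes given by $s\in[N]^k$.

*The cover.* Put $\theta$ in $\Theta_{N,j}$ if there are integers $1=n_0\le n_1\le\dots\le n_k\le N$ such that
$$\text{for all }l\in[k]\text{ and }s\in[n_{l-1}]^{l-1},\text{ some }i\le n_l\text{ has }j_{si}=j\text{ and }\theta\in U_{si}.\tag{5}$$
This is a Borel condition, and it weakens as $N$ grows. For any $\theta$ and $j$, equation (4) lets us choose $n_1,\dots,n_k$ in turn, because each step involves finitely many $s$. This proves part 1.

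*Placing $k$ points.* Let $(n^a_l)_l$ witness $\theta_a\in\Theta_{N,j_a}$. We place one index $a$ at each step. After step $l$ we maintain a sequence $s$ of length $l$ whose entries are at most $n_l^b$ for every unplaced index $b$. Initially $s$ is empty.

At step $l$, choose an unplaced $a$ with the least $n_l^a$. The current $s$ belongs to $[n^a_{l-1}]^{l-1}$. By (5), some $i\le n_l^a$ has $j_{si}=j_a$ and $\theta_a\in U_{si}$. Place $a$ and replace $s$ by $si$. All entries of the new sequence are at most $n_l^a$, hence at most $n_l^b$ for every unplaced $b$. After $k$ steps, $s\in[N]^k$ gives the required outcome. □

**From $k$ points to all points.** Lemma 3.1 serves only $k$ points at a time. Finite VC dimension lets us pass to all points at a small cost. Suppose that $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and put
$$\gamma_k=4C_0M\sqrt{d/k},$$
with $C_0$ the constant of Fact A.3.

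**Lemma 3.2 (Small windows suffice).** *Let $L\subset\mathcal H$ be finite and nonempty, and let $T\subset\Theta$. Suppose that for any $k$ points of $T$, some law on $L$ has excess at most $w$ at each of them. Then one law on $L$ has excess at most $w+\gamma_k$ on all of $T$.*

*Proof.* The laws on $L$ form a compact set. By the finite minimax theorem, it therefore suffices to show that $\min_{h\in L}\mathbb E_\pi\mathcal E_\theta(h)\le w+\gamma_k$ for every finitely supported prior $\pi$ on $T$.

Draw $\theta_1,\dots,\theta_k$ independently from $\pi$. By hypothesis, $\min_{h\in L}\frac1k\sum_a\mathcal E_{\theta_a}(h)\le w$. Symmetrization with independent signs $\sigma_a$ gives
$$\min_{h\in L}\mathbb E_\pi\mathcal E_\theta(h)\le w+2\,\mathbb E\max_{h\in L}\frac1k\sum_a\sigma_a\mathcal E_{\theta_a}(h).$$
Use $\max\{u,v\}=\frac12(u+v)+\frac12|u-v|$ and contraction. The last expectation is then at most the sum of the corresponding expectations for the ID excess and the OOD excess. The optimal risks do not depend on $h$, so they contribute zero to these.

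For the ID term, draw independent $(X_a,Y_a)\sim P_{\theta_a}$. Jensen's inequality bounds this term by
$$\mathbb E\max_{h\in L}\frac1k\sum_a\sigma_a\ell(h(X_a),Y_a).$$
Since $\ell=\int_0^M\mathbf 1\{\ell>u\}\,du$, Fact A.3 bounds this by $C_0M\sqrt{d/k}$. The OOD term has the same bound, with $X_a\sim Q_{\theta_a}$ and $Y_a=K+1$. □

Lemma 3.2 concerns detectors, whereas a strategy supplies rules. The rules built from a VC class can have infinite capacity. The next lemma gets around this by running the rules and treating their outputs as the data.

**Lemma 3.3 (Rules can be merged).** *Let $T\subset\Theta$ be Borel, and let $\kappa_1,\dots,\kappa_J$ be rules. Suppose that for any $k$ points of $T$, some $\kappa_b$ has risk at most $w$ at each of them. Then $V(T)\le w+\gamma_k$.*

*Proof.* Fix $\varepsilon>0$. Run each rule $m$ times, on fresh samples with independent randomization. This gives an array $\mathbf h=(h_{b,i})$ of detectors, with one row per rule. Define
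$$T(\mathbf h)=\Big\{\theta\in T:\ \frac1m\sum_{i=1}^m\mathcal E_\theta(h_{b,i})\le w+\varepsilon\ \text{ for every }b\text{ with }\rho_\theta(\kappa_b)\le w\Big\}.$$
By Hoeffding's inequality, a true parameter $\theta\in T$ lies outside $T(\mathbf h)$ with probability at most $Je^{-2m\varepsilon^2/M^2}$.

For every array, any $k$ points of $T(\mathbf h)$ have excess at most $w+\varepsilon$ under the uniform law on some row. Apply Lemma 3.2 to the entries of the array. It gives a probability vector $q$ on the positions of the array whose excess is at most $w+\gamma_k+2\varepsilon$ throughout $T(\mathbf h)$. The extra $\varepsilon$ lets us take $q$ rational.

For each rational $q$, the pairs $(\mathbf h,\theta)$ with $\theta\in T(\mathbf h)$ at which this bound fails form a Borel set. By Fact A.2, we can choose $q$ as a Borel function of $\mathbf h$. Output an entry drawn from $q$. This rule has risk at most
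$$w+\gamma_k+2\varepsilon+MJe^{-2m\varepsilon^2/M^2}$$
on $T$. Let $m\to\infty$ and then $\varepsilon\to0$. □

**Theorem 3.4 (Baire windows decide the universal value).** *For every regular family, every class of VC dimension at most $d$, and every $k$,*
$$B_k\le W\le B_k+4C_0M\sqrt{d/k}.$$
*In particular, $W=\sup_kB_k$, and the family is learnable at every accuracy iff $B_k=0$ for all $k$.*

*Proof.* The first inequality is Proposition 2.2. Let $w>B_k$. By (1), the statistician has a strategy that forces $V(U_1\cup\dots\cup U_k)<w$ and ignores labels. Apply Lemma 3.1 to it, and write $\Theta_N=\Theta_{N,1}$.

For each outcome in $\Omega_N$, choose a rule with risk at most $w$ on the union of its portions. Any $k$ points of $\Theta_N$ lie in one of these finitely many unions. Lemma 3.3 gives $V(\Theta_N)\le w+\gamma_k$.

Choose $\kappa^N$ with risk at most $w+\gamma_k+1/N$ on $\Theta_N$, and run these rules on a slow clock. Every $\theta$ belongs to $\Theta_N$ for all large $N$. Hence $W\le w+\gamma_k$. □

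**Category replaces the prior.** For a learner $A$ and a nonempty closed set $G$, define the *generic risk*
$$\rho_G(A)=\inf\big\{w:\ \limsup_n\rho_\theta(A_n)\le w\text{ on a comeager subset of }G\big\}.$$

**Corollary 3.5 (A pointwise minimax theorem).** *Under the hypotheses of Theorem 3.4, there is a countable collection $\mathcal G$ of nonempty closed sets such that*
$$W=\inf_A\sup_{G\in\mathcal G}\rho_G(A).$$

*Proof.* Fix a countable base of $\Theta$. For each $k$ and each rational $w<B_k$, fix a strategy of nature that forces $V(U_1\cup\dots\cup U_k)>w$. Against portions cut out by basic open sets, it uses only countably many closed sets. Let $\mathcal G$ consist of all these sets, together with $\Theta$.

Suppose that $\sup_{G\in\mathcal G}\rho_G(A)<w<B_k$ with $w$ rational. The closed sets (3) cover a comeager subset of each $G\in\mathcal G$. So each such $G$ has a basic portion inside some $F_N$. Replying with these portions gives a union of value at most $w$, which contradicts the choice of nature's strategy. Thus every learner has $\sup_{G\in\mathcal G}\rho_G(A)\ge\sup_kB_k=W$. The opposite inequality follows from the definition of $W$. □

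**Removing the sample.** Let $V_0(U)=\inf_\mu\sup_{\theta\in U}\mathcal E_\theta(\mu)$ be the value without data. Define the value on infinitesimally thickened fibers by
$$V_{\rm loc}(U)=\lim_{\delta\downarrow0}\ \sup_{\theta\in U}V_0\big(\{\theta'\in U:\mathrm{TV}(P_\theta,P_{\theta'})\le\delta\}\big).$$

**Proposition 3.6 (A sample-free formula).** *Suppose that the ID laws lie in a countable union of sets that are totally bounded in total variation. Then $B_k$ is unchanged when $V$ is replaced by $V_{\rm loc}$ in (1).*

The hypothesis holds for every model parametrized continuously in total variation by an open or closed subset of Euclidean space.

*Proof.* If a rule of size $n$ has risk at most $w$ on $U$, then by (2) its output law at $\theta$ has excess at most $w+Mn\delta$ on the corresponding $\delta$-ball. Hence $V_{\rm loc}\le V$.

Suppose the ID laws of $U$ are totally bounded, and take a finite $\delta$-net among them. By Fact A.4, we can select a net point within $4\delta$ of the true law, with failure probability tending to zero uniformly. Then play a nearly optimal law for its $4\delta$-ball. This shows $V(U)=V_{\rm loc}(U)$.

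Now take a strategy that forces $V_{\rm loc}<w$. Given a closed set $G$, Baire's theorem and (R1) give a portion $O$ whose closure has totally bounded ID laws. Feed $\overline O$ to the strategy, obtain $U'$, and reply with $U'\cap O$, which is a portion of $G$. The union of the $k$ sets $U'$ has $V=V_{\rm loc}<w$ and contains all the replies. □

## 4 Thresholds glue exactly

Call a subclass of $\mathcal H$ a *chain* if it has a linear order in which every set $\{h:\mathcal E_\theta(h)\le c\}$ meets it in an interval. Under zero–one loss, a fixed classifier with a variable threshold on a fixed score is a chain, because its two risks are monotone in the threshold. Any two detectors also form a chain.

In this section $\mathcal H$ is a union of $p$ chains and $k=2p$. This covers every finite class, and every choice of one score among $p$ together with its threshold.

**Lemma 4.1 (Helly property).** *Let $L\subset\mathcal H$ be finite and nonempty. Consider any collection of sets of the form $\{h\in L:\mathcal E_\theta(h)\le c\}$. If every $k$ of them have a common element, then all of them do.*

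*Proof.* Suppose there is no common element. On each chain the sets are intervals of a finite linear order, so at most two of them already have no common element on that chain. Together these at most $2p$ sets have no common element in $L$. □

**Theorem 4.2 (Consistency).** *The family has a consistent learner iff the statistician can ensure the following in $2p$ labelled rounds: a single rule has risk at most $1/j_i$ on $U_i$ for every $i$.*

*Proof.* Let $A$ be consistent. To the move $(G_i,j_i)$, reply with a portion inside one of the sets (3), taken with $w=1/j_i$. For large $n$, the rule $A_n$ meets all the requirements.

Conversely, apply Lemma 3.1 to a winning strategy, and fix $N$. For each outcome $\omega\in\Omega_N$, choose a rule $\kappa_\omega$ meeting its requirements. Run each rule $m$ times independently to obtain an array $\mathbf h=(h_{\omega,i})$. For $j\le N$, put
$$T_j(\mathbf h)=\Big\{\theta\in\Theta_{N,j}:\ \frac1m\sum_i\mathcal E_\theta(h_{\omega,i})\le\frac2j\ \text{ whenever }\rho_\theta(\kappa_\omega)\le\frac1j\Big\}.$$
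Choose $m$ with $|\Omega_N|e^{-2m/(NM)^2}\le1/N$. A true parameter in $\Theta_{N,j}$ then belongs to $T_j(\mathbf h)$ with probability at least $1-1/N$.

Take any $k$ pairs $(\theta_a,j_a)$ with $\theta_a\in T_{j_a}(\mathbf h)$. By Lemma 3.1, one rule $\kappa_\omega$ has risk at most $1/j_a$ at every $\theta_a$. The function $\sum_aj_a\mathcal E_{\theta_a}$ has average at most $2k$ on its row. So some entry $h$ of that row satisfies $\mathcal E_{\theta_a}(h)\le2k/j_a$ for all $a$.

By Lemma 4.1, a single entry of the array has excess at most $2k/j$ on $T_j(\mathbf h)$ for all $j\le N$. Choose its position measurably by Fact A.2. The resulting rule $\kappa^N$ has risk at most $2k/j+M/N$ on $\Theta_{N,j}$, for every $j\le N$. Run these rules on a slow clock. For every $\theta$ and every $j$, the limit superior of the risk is at most $2k/j$. □

**Rates.** A *rate* is a positive nonincreasing function $r$ on $(0,\infty)$ that tends to zero. It is *universal* if some learner satisfies $\rho_\theta(A_n)\le C_\theta\,r(c_\theta n)$ for all $\theta$ and $n$, with positive constants $C_\theta,c_\theta$. It is *uniform on $U$* if some learner satisfies this bound on $U$ with constants independent of $\theta$.

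**Theorem 4.3 (Rates).** *Consider $2p$ rounds, and write $U=U_1\cup\dots\cup U_{2p}$.*

1. *If $r$ is universal, the statistician can force $r$ to be uniform on $U$.*
2. *If the statistician can force $r$ to be uniform on $U$, then every rate $\tilde r$ with $r(cn)/\tilde r(n)\to0$ for all $c>0$ is universal.*
3. *Some rate is universal iff the statistician can force $V(U)=0$.*

*Proof.* For part 1, let $A$ attain $r$. The sets $\{\theta:\rho_\theta(A_n)\le N\,r(n/N)\text{ for all }n\}$ are closed and increase to $\Theta$. Reply with portions inside them. This also proves necessity in part 3.

For the converses, apply Lemma 3.1 to the strategy and put $\Theta_N=\Theta_{N,1}$. Let $U^\omega$ be the union of the portions of an outcome $\omega\in\bigcup_N\Omega_N$. Choose a learner $A^\omega$ whose worst risk $\varepsilon_\omega(n)$ on $U^\omega$ tends to zero. In part 2 we can choose it with $\varepsilon_\omega(n)=o(\tilde r(n))$. In part 3 there are only countably many sequences $\varepsilon_\omega$, so some rate $\tilde r$ has this property for all of them.

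Fix $N$ and $n$. Run all $A_n^\omega$ with $\omega\in\Omega_N$ on the same sample, obtaining detectors $h_\omega$. For $\theta\in\Theta_N$, put
$$c(\theta)=\max\{\mathcal E_\theta(h_\omega):\omega\in\Omega_N,\ \theta\in U^\omega\}.$$
Any $k$ points of $\Theta_N$ lie in one $U^\omega$, and then $\mathcal E_\theta(h_\omega)\le c(\theta)$ at each of them. By Lemma 4.1 and Fact A.2, we can measurably choose one of the $h_\omega$ that satisfies this inequality on all of $\Theta_N$.

The risk of this choice on $\Theta_N$ is at most $\sum_{\omega\in\Omega_N}\varepsilon_\omega(n)$. That sum is at most $\tilde r(n)$ once $n$ exceeds some $m_N$. At time $n$, use the largest $N\le n$ with $m_N<n$, or a fixed detector if there is none. Every $\theta$ then has risk at most $\tilde r(n)$ for all large $n$, and its constant $C_\theta$ absorbs the remaining times. □

Let $\alpha$ be the supremum of the exponents $a$ for which $n^{-a}$ is universal. Let $\alpha_{\rm u}(U)$ be the same supremum for uniform rates on $U$, with empty suprema equal to zero. Parts 1 and 2 give
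$$\alpha=\inf_{G_1}\ \sup_{U_1}\ \cdots\ \inf_{G_{2p}}\ \sup_{U_{2p}}\ \alpha_{\rm u}(U_1\cup\dots\cup U_{2p}).$$

In part 2, $\tilde r$ cannot be replaced by $r$. In the countable two-detector family of [MBS, Proposition E.4], finite subfamilies have uniform exponential rates, but no exponential rate is universal.

## 5 What the criterion needs

All examples below use $K=1$ and zero–one loss.

**Proposition 5.1 (Every depth occurs).** *For each $k\ge2$ there are a class of $k$ detectors of VC dimension one and a regular family with*
$$B_{k-1}=0,\qquad B_k=W=1/k.$$
*Each fiber is a single domain with an exact detector.*

*Proof.* For $t\in(0,1)^{k-1}$, let $P_t$ be the product of the Bernoulli$(t_i)$ laws. Let $c(t)$ count the rational coordinates of $t$. Add points $x_0,\dots,x_{k-1}$ outside the cube $\{0,1\}^{k-1}$, and put $Q_t=\delta_{x_{c(t)}}$. Let $h_c$ accept the cube and $x_c$, and reject the other added points. Then $\mathcal E_t(h_c)=\mathbf 1\{c=c(t)\}$.

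Topologize $(0,1)$ as the disjoint sum of the irrationals and the discrete rationals, and take the product topology. The family is regular and $c$ is locally constant. The statistician can therefore choose portions on which $c$ is constant. After $k-1$ rounds some value $c$ is unused, and $h_c$ is exact on the union. So $B_{k-1}=0$. A uniformly random detector gives $W\le1/k$.

For the lower bound, nature starts with the set $G_1$ of points whose coordinates are all irrational. In round $i<k$ it will have fixed rationals $q_1,\dots,q_{i-1}$. The reply $U_i$ contains all points $(q_1,\dots,q_{i-1},u)$ for which $u$ has irrational coordinates and lies in some nondegenerate closed box $I_i\times\dots\times I_{k-1}$. Nature picks a rational $q_i\in I_i$. It lets $G_{i+1}$ consist of the points $(q_1,\dots,q_i,u')$ for which $u'$ has irrational coordinates and lies in $I_{i+1}\times\dots\times I_{k-1}$.

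Then $G_{i+1}$ lies in the Euclidean closure of $U_i$. The last set $G_k$ is a single point $q$, which therefore lies in the Euclidean closure of every $U_i$. Output probabilities of a rule are polynomials in $t$. A rule with risk at most $w$ on all the $U_i$ thus gives each of the $k$ detectors probability at most $w$ at $q$. Hence $w\ge1/k$. □

For $k=2$ this is the example of [MBS]. For $k=2p$ the class is a union of $p$ chains, so the number of rounds in Section 4 is optimal.

**Proposition 5.2 (A capacity bound is needed).** *There are a countable class and a regular family with one ID law such that $B_k=0$ for all $k$ and $W\ge\frac12$.*

*Proof.* Let the ID law be a point mass outside $\Theta=\{0,1\}^{\mathbb N}$, and let $Q_\theta=\delta_\theta$. The detectors reject the clopen subsets of $\Theta$ of fair-coin measure at most $\frac12$, and accept everything else. The statistician replies with portions inside cylinders of measure at most $1/(2k)$. One detector rejects their union, so $B_k=0$. On the other hand, every rule has average risk at least $\frac12$ under the fair-coin prior. The reverse Fatou lemma gives $W\ge\frac12$. □

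Open problem I.6 of [MBS] also asks whether a family must be consistent when it has laws $\nu_n^\theta$ on $\mathcal H$ that are $n$-Lipschitz in $P_\theta$ and consistent on each fiber. Two rounds answer this.

**Proposition 5.3 (Lipschitz schedules need not glue).** *There is a regular family with two detectors that has such laws $\nu_n^\theta$ and satisfies $W\ge\frac12$.*

*Proof.* The ID laws are the densities on $[0,1]$ with values in $[0,2]$. Let $F$ be the $L^1$-closed subset of densities with values in $\{0,2\}$. The hidden law is $\delta_2$ on $F$ and $\delta_3$ off $F$. The detectors $h_2,h_3$ reject only $2$ and only $3$, respectively. Give $\Theta$ the topology of the disjoint sum of $F$ and its complement. The laws
$$\nu_n^\theta(h_2)=\max\{0,\,1-n\,\mathrm{TV}(P_\theta,F)\}$$
are $n$-Lipschitz and consistent on each fiber.

Nature plays $G_1=F$. The reply contains a ball in $F$ around some density $2\cdot\mathbf 1_S$. Choose a set $E$ of small positive measure, half of which lies in $S$. Let $E_1,E_2,\dots$ be independent halves of $E$. The densities $f_i=2\cdot\mathbf 1_{S\setminus E}+2\cdot\mathbf 1_{E_i}$ lie in the ball. They converge weak-star in $L^\infty$ to $f=2\cdot\mathbf 1_{S\setminus E}+\mathbf 1_E$, which is not in $F$. Nature plays $G_2=\{f\}$.

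The $n$-fold products of the $f_i$ are uniformly bounded and converge on rectangles, so they also converge weak-star. The probability that a given rule outputs $h_2$ under $f_i$ therefore tends to its value under $f$. Hence $B_2\ge\frac12$. □

## 6 Discussion

**What a lower bound must look like.** Finite windows and priors both miss failures of gluing. For VC classes, Theorem 3.4 shows that Baire windows miss nothing about $W$. If every learner has asymptotic excess at least $\varepsilon$ somewhere, then $O(M^2d/\varepsilon^2)$ successive applications of Baire's theorem prove a lower bound of $\varepsilon/2$.

**Boundaries.** The infimum defining $W$ need not be attained. Take Proposition 5.1 with $k=2$. At a rational with denominator $m$, move all but $1/m$ of the hidden mass to a new point that both detectors reject. Testing for finitely many rationals now achieves any prescribed accuracy, so $W=0$. A consistent learner would also be consistent on the original family, so none exists. This is why Theorem 4.2 lets nature vary the tolerance between rounds.

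**Open problems.** For general VC classes we determine $W$, but we do not decide whether it is attained, and we do not determine rates. We settle consistency and rate exponents only for finite unions of chains. We also leave open what replaces closed sets when the ID laws are not dominated.

**Other criteria and observations.** The strong excess entered Theorem 3.4 only through boundedness, (R2), and the Rademacher bound in Lemma 3.2. The sample entered only through (R1) and independent repetition. The theorem therefore holds for any i.i.d. decision problem with these properties. This includes OOD detection with an additional contaminated sample whose law varies continuously in total variation.

**Takeaway.** For a VC class, finite windows still determine the best asymptotic error over a continuum of ID laws, provided their members may be generic points chosen one after another.

## A Classical facts

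Besides Baire's theorem, Hoeffding's inequality, and the finite minimax theorem, the proofs use the following.

**Fact A.1 (Change of topology; Kechris, 1995, Section 13).** Given countably many Borel maps from a standard Borel space into separable metric spaces, there is a Polish topology with the same Borel sets that makes them all continuous.

**Fact A.2 (Borel choice among countably many options).** Let $Z$ and $\Theta$ be standard Borel, and let $R_1,R_2,\ldots\subset Z\times\Theta$ be Borel. Suppose that for every $z$ some section $(R_q)_z$ is empty. Then such a $q$ can be chosen as a Borel function of $z$.

Indeed, the projections of the $R_q$ to $Z$ are analytic and have empty intersection. By Novikov's separation theorem (Kechris, 1995, Theorem 28.5), they have Borel supersets with empty intersection. Choose the first superset that omits $z$.

**Fact A.3 (Rademacher averages; Shalev-Shwartz & Ben-David, 2014, Chapter 26; Devroye & Lugosi, 2001, Chapters 3–4).** For bounded $S\subset\mathbb R^k$, put $\mathrm{Rad}(S)=\mathbb E\sup_{v\in S}\frac1k\sum_a\sigma_av_a$.

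1. For a finite class of bounded functions and an i.i.d. sample of size $k$, the expected maximum of true mean minus sample mean is at most twice the expected Rademacher average on the sample.
2. Applying a 1-Lipschitz function to each coordinate does not increase $\mathrm{Rad}$.
3. The traces on any $k$ points of a class of sets of VC dimension at most $d$, where $d\ge1$, satisfy $\mathrm{Rad}\le C_0\sqrt{d/k}$ for an absolute constant $C_0$.

**Fact A.4 (Minimum distance selection; Yatracos, 1985).** For laws $P_1,\dots,P_m$ and $\delta>0$, there is a selector $\hat\imath$ based on $n$ observations such that
$$\mathrm{TV}(P_{\hat\imath},P)\le3\min_i\mathrm{TV}(P_i,P)+\delta$$
with probability tending to one as $n\to\infty$, uniformly in the true law $P$.

## B Proof of Proposition 2.1

The laws dominated by one $\sigma$-finite measure on a Polish space are separable in total variation. The distance from $P_\theta$ to a fixed law is a supremum over a countable algebra, hence Borel in $\theta$. So $\theta\mapsto P_\theta$ is Borel for total variation, and Fact A.1 makes it continuous. The ID excess is $2M$-Lipschitz in $P_\theta$, uniformly in $h$. It is therefore continuous in $\theta$ and Borel in $h$, hence jointly Borel.

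It remains to treat the OOD excess, by adding countably many maps when applying Fact A.1.

In case 1, add the Borel maps $\theta\mapsto R^{\rm out}_\theta(h)-\inf_{\mathcal H}R^{\rm out}_\theta$, one for each $h$.

In case 2, add $\theta\mapsto Q_\theta$ with the total variation metric, and argue as for the ID excess.

In case 3, add $\theta\mapsto Q_\theta$ with the weak topology, together with $\theta\mapsto\inf_{\mathcal H}R^{\rm out}_\theta$. The risk $R^{\rm out}_\theta(h)$ is jointly Borel. It is the $Q_\theta$-measure of an open set, so the portmanteau theorem makes it lower semicontinuous in $\theta$.

In each case the maximum of the two excesses satisfies (R2). □
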